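# Robust Optimization via Anchored Dynamics: Exact Convergence at Rate O(1/t) without Strict Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider robust optimization problems that are convex in the decision and concave in the uncertainty, with locally Lipschitz gradients and compact uncertainty sets given by convex inequalities. Assuming that a solution exists and that Slater's condition holds at both levels, we construct a dynamical system whose decision and constraint multipliers converge to an exact solution. Neither strict convexity nor a fixed perturbation of the objective is needed. The cost error of the current state is $O(1/t)$, and the decision is robustly feasible after a finite time. The system is anchored at its initial state, where every constraint must have positive weight. It uses a box or ball around each uncertainty set and never projects onto the sets themselves. For sufficiently small constant steps, an explicit discretization has the same guarantees, with last-iterate error $O(1/k)$. We also show that the earlier dynamics of Ebrahimi, Elia and Vaidya can have periodic orbits under all the assumptions of their convergence theorem.**

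## I. Introduction

Robust optimization ($\mathcal{RO}$) seeks the best decision that satisfies its constraints for every value of some uncertain parameters [2]. Ebrahimi, Elia and Vaidya [1] proposed to solve such problems with a differential equation in which the decision, the uncertain parameters and two levels of multipliers evolve together. Their system extends the classical primal–dual flow [3], [4] and requires no robust counterpart.

Their main result [1, Theorem 4] asserts that every trajectory converges to a Karush–Kuhn–Tucker (KKT) point. It gives no rate, and it has two restrictions. The cost must be strictly convex, which excludes robust linear programs. Each robust constraint must also be added to the cost with a weight $c_i>0$. The usual problem, with $c=0$, is solved exactly only if all optimal multipliers are positive. Moreover, the assertion needs a correction. The argument in [1] gives convergence of the decision, but the other states can oscillate forever (Example A below).

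Oscillations of convex–concave saddle flows are well understood [5] and can be removed by augmentation [6]. Another remedy is a vanishing pull toward a fixed point, called an anchor [7]. For monotone operators, anchoring gives residuals of order $1/t$ in continuous time [8], [9]. With Lipschitz continuity it gives order $1/k$ in discrete time [10]–[13]. The $\mathcal{RO}$ Lagrangian, however, is not jointly concave in the multipliers and the uncertainty. Postek and Shtern [14] restore concavity by a perspective change of variables. For data nonlinear in the uncertainty, the resulting field has a Lipschitz constant that blows up as a multiplier vanishes. At a zero multiplier the uncertain parameter is lost altogether. Inactive constraints therefore remain the central difficulty.

Among first-order algorithms for $\mathcal{RO}$, those of [14], [15] have error of order $k^{-1/2}$ in general, and [14] attains $1/k$ for biaffine data. Yao, Lin and Yang [16] and Thilakasiri and Boob [17] attain $1/k$ for smooth convex–concave data. Their bounds concern averaged iterates and approximate feasibility, and each step projects onto the uncertainty sets. Sets given by inequalities have been treated with nested loops. For accuracy $\zeta$, the method of [18] uses $O(\zeta^{-2})$ oracle calls on smooth problems. The method of [19], for uncertainty in the cost only, uses on the order of $\zeta^{-3/2}$ gradients in the uncertain variable.

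Our contributions are as follows. We keep the smoothness, convexity–concavity, solvability and Slater assumptions of [1], drop strict convexity, and allow every $c\ge0$. Theorem 1 gives a flow whose decision and constraint multipliers converge, whose cost error and weighted KKT residual are $O(1/t)$ without averaging, and whose decision becomes robustly feasible in finite time. When $c>0$ the entire state converges, which is the conclusion sought in [1]. Theorem 2 gives the same results for a single-loop method with a small constant step and two field evaluations per iteration. To our knowledge, this is the first $O(1/k)$ last-iterate guarantee for general smooth convex–concave $\mathcal{RO}$.

The new device is an anchor whose strength on each constraint is inversely proportional to the square root of that constraint's weight. This scaling absorbs the non-monotone terms uniformly as multipliers vanish. Several other ingredients are borrowed. The weighted metric is that of conic particle methods [20], [21]. Estimating the velocity is standard for anchored flows [9], and staying near a regularized path in a local norm is the principle of interior-point methods [22]. Weighting the uncertainty error by optimal multipliers comes from [1].

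There are also restrictions. We need a box or ball containing each uncertainty set, and a positive initial multiplier wherever $c_i=0$. The field depends on the initial state, so we do not claim global asymptotic stability of one fixed field. For a constraint whose limiting weight is zero, the uncertain parameter approaches the set of worst cases, but we do not prove that it selects a single one.

Sections II–IV fix the notation, the problem and its optimality conditions. Section V presents the dynamics and the main theorem, and Section VI treats discrete time. Examples and conclusions follow in Sections VII and VIII. Three proofs are deferred to the Appendix.

## II. Notation

We write $[N]=\{0,\dots,N\}$ and $[N]^+=\{1,\dots,N\}$. Sums over $i$ run over $[N]$ unless indicated. The symbol $[\cdot]_+$ denotes the componentwise positive part.

For a closed convex set $\mathbb S$, the normal cone at $z$ is $\mathcal N_{\mathbb S}(z)$ and the Euclidean projection is $\mathrm{proj}_{\mathbb S}$. The projection of a vector $d$ onto the tangent cone at $z$ is $\Pi_{\mathbb S}(z,d)$. It is the element of least norm in $d-\mathcal N_{\mathbb S}(z)$, and $d^\top\Pi_{\mathbb S}(z,d)=\|\Pi_{\mathbb S}(z,d)\|^2$.

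## III. Robust Optimization Problems

Let $c_0=1$ and $c_i\ge0$ for $i\in[N]^+$. Following [1], we study

$$
\mu=\min_{x\in\mathbb R^n}\ \mathcal J(x):=\sum_i c_i\mathcal F_i(x)\quad\text{s.t.}\quad \mathcal F_i(x)\le0,\ \ i\in[N]^+, \tag{1}
$$

where

$$
\mathcal F_i(x)=\max_{u_i\in\mathcal U_i}f_i(x,u_i),\qquad \mathcal U_i=\{u_i\in\mathbb R^{m_i}:h_i(u_i)\le0\},
$$

and $h_i=(h_{i1},\dots,h_{iK_i})$. The usual robust problem has $c_1=\dots=c_N=0$.

**Assumption 1.** *Each $f_i$ is convex in $x$ and concave in $u_i$ on $\mathbb R^n\times\mathbb R^{m_i}$, and each $h_{ij}$ is convex. These functions have locally Lipschitz gradients. Each $\mathcal U_i$ is compact.*

**Assumption 2.** *Problem (1) has an optimal solution. There is $\hat x$ with $\mathcal F_i(\hat x)<0$ for all $i\in[N]^+$. For each $i\in[N]$ there is $\hat u_i$ with $h_i(\hat u_i)<0$.*

**Remark 1.** *In [1], concavity is stated on $\mathcal U_i$. It is used outside that set as well, because the trajectories leave it. We state it globally for the same reason.*

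## IV. Lagrangian, KKT Conditions and Saddle Property

Let $\lambda_i\ge0$ be the multiplier of the $i$th robust constraint, put $\lambda_0=0$, and call $\gamma_i=c_i+\lambda_i$ the *weight* of index $i$. Let $v_i\in\mathbb R_+^{K_i}$ be the multiplier of $h_i\le0$. The lower-level and full Lagrangians are

$$
\ell_i(x,u_i,v_i)=f_i(x,u_i)-v_i^\top h_i(u_i),\qquad \mathcal L(x,\gamma,u,v)=\sum_i\gamma_i\ell_i. \tag{2}
$$

The KKT residual of the $i$th inner maximization is

$$
\rho_i=\|\nabla_{u_i}\ell_i\|+\|[h_i(u_i)]_+\|+|v_i^\top h_i(u_i)|. \tag{3}
$$

**Definition 1.** *The set $\mathcal K$ consists of the points $(x,\gamma,u,v)$, with $\lambda,v\ge0$, at which $\nabla_x\mathcal L=0$, $\rho_i=0$ for $i\in[N]$, and $f_i(x,u_i)\le0$ and $\lambda_if_i(x,u_i)=0$ for $i\in[N]^+$.*

These are the KKT conditions of [1]. We measure the error of a state by

$$
\mathrm{Res}=|\mathcal J(x)-\mu|+\|\nabla_x\mathcal L\|+\sum_{i\in[N]^+}\big([\mathcal F_i(x)]_++|\lambda_if_i(x,u_i)|\big)+\sum_i\sqrt{\gamma_i}\,\rho_i. \tag{4}
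$$

By the lower-level Slater condition, for every $x$ there are multipliers $v_i(x)\ge0$ with

$$
\max_{u_i\in\mathbb R^{m_i}}\ell_i(x,u_i,v_i(x))=\mathcal F_i(x). \tag{5}
$$

The next lemma is essentially [1, Lemma 1]. A short proof is in the Appendix.

**Lemma 1** (Saddle property). *Under Assumptions 1 and 2, $\mathcal K$ is nonempty. If $(x^\star,\gamma^\star,u^\star,v^\star)\in\mathcal K$, then $x^\star$ solves (1), and for all $x$, $u$, $\lambda\ge0$ and $v\ge0$,*

$$
\mathcal L(x^\star,\gamma,u,v^\star)\le\mu\le\mathcal L(x,\gamma^\star,u^\star,v). \tag{6}
$$

*In particular, $\mathcal J(x)+\sum_i\lambda_i^\star\mathcal F_i(x)\ge\mu$ for all $x$.*

## V. Anchored Dynamical System for Solving $\mathcal{RO}$

### Motivation and Challenges

The system of [1] is

$$
\dot x=-\nabla_x\mathcal L,\qquad \dot\lambda_i=[\ell_i]^+_{\lambda_i}\ \ (i\ge1),\qquad \dot u_i=\nabla_{u_i}\ell_i,\qquad \dot v_i=[\gamma_ih_i(u_i)]^+_{v_i}, \tag{7}
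$$

where $[\cdot]^+$ is the tangent projection for the nonnegative orthant. Nothing in (7) damps a rotation between $u_i$ and $v_i$. Also, $v_i$ freezes when $\gamma_i=0$.

Suppose we add an anchor of strength $\varepsilon$ and try to keep the velocity of order $\varepsilon$. The lack of joint concavity can amplify the velocity of block $i$ at a rate proportional to $|\dot\gamma_i|/\gamma_i$. In the metric (8) below, a velocity of order $\varepsilon$ allows this rate to be of order $\varepsilon/\sqrt{\gamma_i}$. We therefore give block $i$ an anchor of that strength.

### Anchored Dynamics

Fix an initial state $(x^\circ,\lambda^\circ,u^\circ,v^\circ)$ with $\lambda^\circ,v^\circ\ge0$ and all $\gamma_i^\circ>0$. The last condition is automatic when $c_i>0$. Choose compact boxes or balls $\mathcal B_i$ that contain $u_i^\circ$ and contain $\mathcal U_i$ in their interiors. Let $R\ge1$ bound their diameters.

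We use the coordinate $\xi_i=\log\gamma_i$ and write $z_i=(\xi_i,u_i,v_i)$. The state $z=(x,z_0,\dots,z_N)$ lies in the closed convex set

$$
\mathbb S=\mathbb R^n\times\prod_i\big(I_i\times\mathcal B_i\times\mathbb R_+^{K_i}\big),
$$

where $I_0=\{0\}$ and $I_i=\{\xi:e^\xi\ge c_i\}$ for $i\ge1$. Derivatives and projections refer to these coordinates. Limits of states refer to $(x,\gamma,u,v)$, so a limiting weight may be zero.

Put $\tau_i=\sqrt{\gamma_i}$ and $T=\max_i\tau_i\ge1$, and define

$$
\langle d,d'\rangle_z=d_x^\top d_x'+\sum_i\gamma_i\,d_i^\top d_i',\qquad Q_z(d)=\|d_x\|^2+\sum_i\tau_i\|d_i\|^2. \tag{8}
$$

The norm of this inner product satisfies $Q_z(d)\ge\|d\|_z^2/T$.

The system has one more state, a scalar $\varepsilon>0$ with initial value $\varepsilon^\circ$. Set

$$
\delta_i=\frac{\varepsilon}{\tau_i},\qquad a_i=4R^2+\tfrac14\|v_i-v_i^\circ\|^2-\tfrac14\|u_i-u_i^\circ\|^2,\qquad b_i=\frac{4R^2}{\tau_i^\circ}+(\tau_i^\circ)^{-3/2}. \tag{9}
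$$

On $\mathbb S$ we have $a_i\ge\frac{15}4R^2$. The field $Z(z,\varepsilon)$ has $x$-component $X$ and blocks $Z_i=(\Gamma_i,U_i,V_i)$, where

$$
\begin{aligned}
X&=-\textstyle\sum_i\gamma_i\nabla_xf_i(x,u_i)-\varepsilon(x-x^\circ),\\
\Gamma_i&=\ell_i+\delta_ia_i+\varepsilon\tau_i^{-3/2}-b_i\varepsilon^2/\varepsilon^\circ,\\
U_i&=\nabla_{u_i}\ell_i-\delta_i(u_i-u_i^\circ),\\
V_i&=h_i(u_i)-\delta_i(v_i-v_i^\circ).
\end{aligned}\tag{10}
$$

The decay of $\varepsilon$ is governed by

$$
\begin{aligned}
E(z)&=\|x-x^\circ\|^2+\sum_i\Big[\tau_i\big(\|u_i-u_i^\circ\|^2+\|v_i-v_i^\circ\|^2+(a_i+2b_i\tau_i)^2\big)+\tau_i^{1/2}\Big],\\
\kappa(z)&=\frac{1}{100\sqrt{T(T+E(z))}}.
\end{aligned}\tag{11}
$$

Thus $\kappa\le1/(100T)$ and $\kappa^2E\le10^{-4}/T$. The *anchored dynamics* are

$$
\dot z=\Pi_{\mathbb S}\big(z,Z(z,\varepsilon)\big),\qquad \dot\varepsilon=-\kappa(z)\,\varepsilon^2,\qquad (z,\varepsilon)(0)=(z^\circ,\varepsilon^\circ). \tag{12}
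$$

By the choice of $b_i$, the initial field $Z^\circ=Z(z^\circ,\varepsilon^\circ)$ has components $-\nabla_x\mathcal L$ and $(\ell_i,\nabla_{u_i}\ell_i,h_i)$. It does not depend on $\varepsilon^\circ$. We take any $\varepsilon^\circ>0$ with

$$
\varepsilon^\circ\ge25\,\|Z^\circ\|_{z^\circ}. \tag{13}
$$

No Lipschitz constant, Slater point or multiplier bound enters (12).

**Remark 2.** *In $\Gamma_i$, the term $\delta_ia_i$ provides a margin for the error that the anchor causes in the inner maximization. The term $\varepsilon\tau_i^{-3/2}$ slows the decay of $\gamma_i$ enough to force $\delta_i\to0$. The last term permits an infeasible start.*

### Analysis of Near-Equilibria

**Definition 2.** *A triple $(z,\varepsilon,r)$ is centered if $z\in\mathbb S$, $0<\varepsilon\le\varepsilon^\circ$, $r\in Z(z,\varepsilon)-\mathcal N_{\mathbb S}(z)$ and $\|r\|_z\le\varepsilon/12$.*

From now on Assumptions 1 and 2 are in force. The letter $C$ denotes positive constants that may depend on the problem, the sets $\mathcal B_i$ and the initial data, but not on the centered triple.

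A centered triple satisfies

$$
\|r_x\|\le\varepsilon/12,\qquad \|r_i\|\le\delta_i/12. \tag{14}
$$

Since $\mathbb S$ is a product, $X=r_x$. Moreover, for $u_i'\in\mathcal B_i$, $v_i'\ge0$ and $\gamma_i'\ge c_i$ with $\gamma_0'=1$,

$$
(U_i-r_{u_i})^\top(u_i'-u_i)\le0,\quad (V_i-r_{v_i})^\top(v_i'-v_i)\le0,\quad (\Gamma_i-r_{\xi_i})(\gamma_i'-\gamma_i)\le0. \tag{15}
$$

**Lemma 2** (Centered states are nearly optimal). *Every centered triple satisfies:*

*(a) $\mathcal F_i(x)\le-\varepsilon\tau_i^{-3/2}+b_i\varepsilon^2/\varepsilon^\circ$ for $i\in[N]^+$;*

*(b) $\|x\|$, $\gamma_i$, $\|v_i\|$ and $\varepsilon\tau_i^{-3/2}$ are at most $C$, and $\delta_i\le C\varepsilon^{1/3}$;*

*(c) $\mathrm{Res}\le C\varepsilon$ and $\rho_i\le C\delta_i$.*

*Consequently, every cluster point of centered states with $\varepsilon\to0$ belongs to $\mathcal K$.*

*Proof. Step 1: feasibility.* For $u_i'\in\mathcal B_i$, concavity, (14) and (15) give

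$$
\ell_i(x,u_i',v_i)\le\ell_i+\big(U_i+\delta_i(u_i-u_i^\circ)\big)^\top(u_i'-u_i)\le\ell_i+2R^2\delta_i. \tag{16}
$$

Maximizing over $u_i'\in\mathcal U_i$ shows that $\mathcal F_i(x)\le\ell_i+2R^2\delta_i$ for all $i\in[N]$.

Let $i\ge1$. Taking $\gamma_i'=\gamma_i+1$ and $\gamma_i'=c_i$ in (15) gives $\Gamma_i\le\delta_i$ and $-\lambda_i\Gamma_i\le\lambda_i\delta_i$. Since $a_i\ge1+2R^2$ and $\lambda_i\le\tau_i^2$, we obtain

$$
\ell_i+2R^2\delta_i\le-\varepsilon\tau_i^{-3/2}+b_i\varepsilon^2/\varepsilon^\circ,\qquad -\lambda_i\ell_i\le\varepsilon\big(\tau_i(1+a_i)+\tau_i^{1/2}\big). \tag{17}
$$

This proves (a). In particular $\mathcal F_i(x)\le b_i\varepsilon$, so Lemma 1 gives

$$
\mathcal J(x)\ge\mu-C\varepsilon. \tag{18}
$$

*Step 2: bounds on $\gamma$ and $x$.* Let $x'$ be either $\hat x$ or a fixed optimal solution $x^\star$, and take $v_i'=v_i(x')$ from (5). By (14), (15) and Young's inequality,

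$$
\begin{aligned}
\nabla_x\mathcal L^\top(x-x')&\le\tfrac\varepsilon2\big[(1+\|x'-x^\circ\|)^2-\|x-x'\|^2\big],\\
-h_i(u_i)^\top(v_i-v_i')&\le\tfrac{\delta_i}2\big[(1+\|v_i'-v_i^\circ\|)^2-\|v_i-v_i'\|^2\big].
\end{aligned}
$$

Convexity of $\mathcal L$ in $(x,v)$ and (5) then yield

$$
\mathcal L(z)\le\sum_i\gamma_i\mathcal F_i(x')+C\varepsilon T-\tfrac\varepsilon2\|x-x'\|^2-\tfrac\varepsilon2\sum_i\tau_i\|v_i-v_i'\|^2.
$$

Step 1 also gives

$$
\mathcal J(x)\le\mathcal L(z)-\sum_i\lambda_i\ell_i+2R^2\varepsilon\sum_i\tau_i.
$$

Combine these with (17) and $a_i\le C+\frac12\|v_i-v_i'\|^2$. The terms in $\|v_i-v_i'\|^2$ are absorbed, leaving

$$
\mathcal J(x)+\tfrac\varepsilon2\|x-x'\|^2\le\sum_i\gamma_i\mathcal F_i(x')+C\varepsilon T.
$$

For $x'=\hat x$, the sum on the right is at most $\mathcal F_0(\hat x)-\sigma(T^2-1)$ for a fixed $\sigma>0$. With (18) this gives $\sigma T^2\le C+CT$, so $T\le C$. For $x'=x^\star$, the sum is at most $\mu$. With (18) this gives $\|x\|\le C$ and $|\mathcal J(x)-\mu|\le C\varepsilon$.

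*Step 3: the other bounds in (b).* Since $x$ is bounded, $\mathcal F_i(x)\ge-C$. Part (a) gives $\varepsilon\tau_i^{-3/2}\le C$, and this is trivial for $i=0$. Hence

$$
\delta_i=\varepsilon^{1/3}(\varepsilon\tau_i^{-3/2})^{2/3}\le C\varepsilon^{1/3}.
$$

By the definition of $r$,

$$
h_i(u_i)=r_{v_i}+\delta_i(v_i-v_i^\circ)+\nu_i,\qquad \nu_i\le0,\quad \nu_i^\top v_i=0. \tag{19}
$$

Thus $v_i^\top h_i(u_i)\ge-\delta_i(1+\|v_i^\circ\|)^2/4$, and so $\ell_i\le C$. Taking $u_i'=\hat u_i$ in (16) gives $-v_i^\top h_i(\hat u_i)\le C$, which bounds $v_i$.

*Step 4: residuals.* By (19), $\|[h_i]_+\|+|v_i^\top h_i|\le C\delta_i$. If $u_i$ is interior to $\mathcal B_i$, then $U_i=r_{u_i}$ and $\|\nabla_{u_i}\ell_i\|\le C\delta_i$. On the boundary of $\mathcal B_i$, the function $\|[h_i]_+\|$ has a positive minimum. In that case $\delta_i\ge1/C$, and the same estimate holds by boundedness. Therefore $\rho_i\le C\delta_i$.

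We also have $\|\nabla_x\mathcal L\|\le\|r_x\|+\varepsilon\|x-x^\circ\|\le C\varepsilon$. By (17), $|\lambda_i\ell_i|\le C\varepsilon$, while $\lambda_i|f_i-\ell_i|\le C\gamma_i\delta_i\le C\varepsilon$. This proves (c). The final assertion follows by continuity. ∎

### Monotonicity Property

**Lemma 3** (Monotonicity up to a cubic term). *Along any locally Lipschitz curve $(z(t),\varepsilon(t))$ in $\mathbb S\times(0,\varepsilon^\circ]$, for almost every $t$,*

$$
\langle\dot Z,\dot z\rangle_z\le-\frac\varepsilon4Q_z(\dot z)+\frac{\dot\varepsilon^2}{\varepsilon}E(z)+\sum_i\gamma_i\dot\xi_i\big(U_i^\top\dot u_i-V_i^\top\dot v_i\big). \tag{20}
$$

*Proof.* All functions differentiated below are locally Lipschitz in $t$. We have $\dot\delta_i=-\frac12\delta_i\dot\xi_i+\dot\varepsilon/\tau_i$. Omitting for now the terms containing $\dot\varepsilon$,

$$
\begin{aligned}
\dot X&=-\textstyle\sum_i\gamma_i\big(\dot\xi_i\nabla_x\ell_i+\tfrac d{dt}\nabla_x\ell_i\big)-\varepsilon\dot x,\\
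\dot\Gamma_i&=\nabla_x\ell_i^\top\dot x+\nabla_{u_i}\ell_i^\top\dot u_i-h_i^\top\dot v_i-\tfrac34\varepsilon\tau_i^{-3/2}\dot\xi_i\\
&\quad+\tfrac{\delta_i}2\big[(v_i-v_i^\circ)^\top\dot v_i-(u_i-u_i^\circ)^\top\dot u_i-a_i\dot\xi_i\big],\\
\dot U_i&=\tfrac d{dt}\nabla_{u_i}\ell_i-\delta_i\dot u_i+\tfrac{\delta_i}2\dot\xi_i(u_i-u_i^\circ),\\
\dot V_i&=-\tfrac d{dt}\nabla_{v_i}\ell_i-\delta_i\dot v_i+\tfrac{\delta_i}2\dot\xi_i(v_i-v_i^\circ).
\end{aligned}
$$

In $\langle\dot Z,\dot z\rangle_z$, the terms $\gamma_i\dot\xi_i\nabla_x\ell_i^\top\dot x$ cancel. For $v_i\ge0$, the function $\ell_i$ is convex in $(x,v_i)$ and concave in $u_i$. Hence $(\nabla_x\ell_i,-\nabla_{u_i}\ell_i,\nabla_{v_i}\ell_i)$ is monotone, and the terms containing its time derivative have a nonpositive sum. What remains is the last sum in (20), plus

$$
-\varepsilon\|\dot x\|^2-\varepsilon\sum_i\tau_i\Big[\|\dot u_i\|^2+\|\dot v_i\|^2+\tfrac{a_i}2\dot\xi_i^2-\dot\xi_i(u_i-u_i^\circ)^\top\dot u_i\Big]-\tfrac34\varepsilon\sum_i\tau_i^{1/2}\dot\xi_i^2.
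$$

Each bracket is at least $\frac12\|\dot z_i\|^2$, because $\|u_i-u_i^\circ\|\le R$ and $a_i\ge R^2+1$. The displayed expression is therefore at most

$$
-\tfrac\varepsilon2Q_z(\dot z)-\tfrac34\varepsilon\sum_i\tau_i^{1/2}\dot\xi_i^2.
$$

The omitted terms equal $\dot\varepsilon$ times

$$
-(x-x^\circ)^\top\dot x+\sum_i\Big\{\tau_i\Big[\big(a_i-2b_i\tau_i\tfrac{\varepsilon}{\varepsilon^\circ}\big)\dot\xi_i-(u_i-u_i^\circ)^\top\dot u_i-(v_i-v_i^\circ)^\top\dot v_i\Big]+\tau_i^{1/2}\dot\xi_i\Big\}.
$$

Apply $|\dot\varepsilon|\alpha\beta\le\frac{\dot\varepsilon^2}\varepsilon\alpha^2+\frac\varepsilon4\beta^2$ to each product, with $\beta$ the velocity factor. The contribution is at most

$$
\frac{\dot\varepsilon^2}\varepsilon E+\frac\varepsilon4Q_z(\dot z)+\frac\varepsilon4\sum_i\tau_i^{1/2}\dot\xi_i^2.
$$

Adding the two bounds proves (20). ∎

### Solutions: Existence, Uniqueness and Invariance

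We use the following standard fact [23, Ch. III]. If $F$ is locally Lipschitz and $\mathbb D$ is closed and convex, then $\dot y\in F(y)-\mathcal N_{\mathbb D}(y)$ has a unique local solution from each point of $\mathbb D$. This solution is locally Lipschitz, and its right derivative equals $\Pi_{\mathbb D}(y,F(y))$ at every time. It continues as long as it stays in a compact subset of the domain of $F$.

**Lemma 4** (Invariance). *System (12) has a unique solution on $[0,\infty)$. With $r=\Pi_{\mathbb S}(z,Z)$, it satisfies*

$$
\|r(t)\|_{z(t)}\le\frac{\varepsilon(t)}{25},\qquad \frac1{C(1+t)}\le\varepsilon(t)\le\frac C{1+t}. \tag{21}
$$

*Moreover, for every $\varepsilon\in(0,\varepsilon^\circ]$ there is $z_\varepsilon$ such that $(z_\varepsilon,\varepsilon,0)$ is centered.*

*Proof.* On the interval of existence, let $d^\sigma(t)=(z(t+\sigma)-z(t))/\sigma$. The normal cone of each block is monotone, so almost everywhere

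$$
\frac d{dt}\|d^\sigma\|_{z(t)}^2\le2\Big\langle\frac{Z(t+\sigma)-Z(t)}\sigma,d^\sigma\Big\rangle_{z(t)}+\sum_i\gamma_i\dot\xi_i\|d_i^\sigma\|^2.
$$

Integrate and let $\sigma\downarrow0$. Dominated convergence gives, for all $s<t$,

$$
\|r(t)\|_{z(t)}^2-\|r(s)\|_{z(s)}^2\le\int_s^t\varphi,\qquad \varphi=2\langle\dot Z,r\rangle_z+\sum_i\gamma_i\dot\xi_i\|r_i\|^2. \tag{22}
$$

The function $\varphi$ is locally bounded.

Almost everywhere, $U_i^\top\dot u_i=\|\dot u_i\|^2$ and $V_i^\top\dot v_i=\|\dot v_i\|^2$. Whenever $(z,\varepsilon,r)$ is centered, (14) gives $\gamma_i|\dot\xi_i|\le\varepsilon\tau_i/12$. At almost every such time, Lemma 3 yields

$$
\varphi\le-\frac\varepsilon2Q_z(r)+3\sum_i\gamma_i|\dot\xi_i|\|r_i\|^2+2\kappa^2\varepsilon^3E\le-\frac{\varepsilon}{4T}\|r\|_z^2+2\kappa^2\varepsilon^3E. \tag{23}
$$

Let $H=\|r\|_z^2-\varepsilon^2/625$. By (13), $H(0)\le0$. By (22), increments of $H$ are bounded above by the integral of $\varphi+2\kappa\varepsilon^3/625$. When $\varepsilon/25<\|r\|_z\le\varepsilon/12$, this integrand is at most

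$$
\frac{\varepsilon^3}{T}\Big(-\frac1{2500}+\frac2{10^4}+\frac2{62500}\Big)<0.
$$

Suppose $H(t_1)>0$, and set $t_0=\sup\{t\le t_1:H(t)\le0\}$. Local boundedness of the integrand gives $H(t_0)\le0$. It also gives $0<H(t)\le O(t-t_0)$ just to the right of $t_0$. The integrand is therefore negative there, which forces $H(t)<0$. This contradiction proves the first bound in (21).

The solution thus stays centered. By Lemma 2(b), $\frac d{dt}(1/\varepsilon)=\kappa$ lies in $[1/C,1/100]$, which gives the second bound. Since $\varepsilon^{4/3}/C\le\gamma_i\le C$, the solution stays in a compact subset of $\mathbb S\times(0,\infty)$ on bounded time intervals. Hence it is global.

Finally, restart from any point of the trajectory with $\kappa$ replaced by zero. The same argument keeps the new solution centered and in a compact set. By (22) and (23), $\|r\|_z^2$ is integrable, so $r\to0$ along a sequence of times. The graph of $\mathcal N_{\mathbb S}$ is closed, and a cluster point of these states is the required $z_\varepsilon$. ∎

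### Lyapunov Function Construction

Lemmas 2 and 4 give the rate. To obtain convergence to a point, we identify the solution selected by the anchor. Define

$$
\mathcal R(x,\gamma,u,v)=\tfrac12\|x-x^\circ\|^2+\sum_i\big(2\tau_ia_i+4\tau_i^{1/2}\big).
$$

This function is continuous up to $\gamma_i=0$. For two states $z,z'$, let

$$
\begin{aligned}
G(z,z')&=\mathcal R(x,\gamma',u',v)-\mathcal R(x',\gamma,u,v'),\\
D(z,z')&=\tfrac12\|x-x'\|^2+\sum_i\Big[\frac{R^2(\tau_i-\tau_i')^2}{\tau_i}+\frac{\tau_i'}4\|u_i-u_i'\|^2+\frac{\tau_i}2\|v_i-v_i'\|^2\Big].
\end{aligned}
$$

Note that $G(z,z')=-G(z',z)$. The following inequality is proved in the Appendix.

**Lemma 5** (Comparison). *If $(z,\varepsilon,r)$ is centered and $z'\in\mathcal K$, then*

$$
P+\varepsilon D(z,z')+\varepsilon G(z,z')\le\frac{\varepsilon^2}{\varepsilon^\circ}\sum_ib_i\gamma_i', \tag{24}
$$

*where*

$$
P=r_x^\top(x-x')+\sum_i\big[r_{\xi_i}(\gamma_i-\gamma_i')+\gamma_i'r_{u_i}^\top(u_i-u_i')+\gamma_ir_{v_i}^\top(v_i-v_i')\big].
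$$

Let $\bar z$ be a cluster point of $z_\varepsilon$ as $\varepsilon\to0$. By Lemma 2, $\bar z\in\mathcal K$. Apply (24) to $(z_\varepsilon,\varepsilon,0)$, divide by $\varepsilon$, and pass to the limit. This gives

$$
G(z',\bar z)\ge0\qquad\text{for all }z'\in\mathcal K. \tag{25}
$$

With the convention $0\log0=0$, define

$$
W(z)=\tfrac12\|x-\bar x\|^2+\sum_i\Big[\bar\gamma_i\log\frac{\bar\gamma_i}{\gamma_i}-\bar\gamma_i+\gamma_i+\frac{\bar\gamma_i}2\|u_i-\bar u_i\|^2+\frac{\gamma_i}2\|v_i-\bar v_i\|^2\Big].
$$

**Lemma 6** (Lyapunov inequality). *There is a function $\omega$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that every centered triple satisfies*

$$
\nabla W(z)^\top r\le-\varepsilon W(z)/C+\varepsilon\,\omega(\varepsilon),\qquad \bar\gamma_i\le C\gamma_i. \tag{26}
$$

*Proof.* Take $z'=\bar z$ in Lemma 5 and write $D=D(z,\bar z)$. From $\log s\le s-1$,

$$
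\bar\gamma_i\log(\bar\gamma_i/\gamma_i)-\bar\gamma_i+\gamma_i\le(2\bar\tau_i+\tau_i)(\tau_i-\bar\tau_i)^2/\tau_i.
$$

The weights are bounded, so $W\le CD$. By (14),

$$
\nabla W^\top r=P+\tfrac12\sum_i\gamma_ir_{\xi_i}\|v_i-\bar v_i\|^2\le P+\varepsilon D/12.
$$

Inequality (24) now gives

$$
\nabla W^\top r\le-\tfrac{11}{12}\varepsilon D+\varepsilon\big(C\varepsilon-G(z,\bar z)\big).
$$

By Lemma 2, continuity of $G$, and (25), the supremum of $[-G(z,\bar z)]_+$ over centered triples with parameter $\varepsilon$ tends to zero with $\varepsilon$. This proves the first inequality.

For the second, use (14) and $\bar\gamma_i/\tau_i\le2(\tau_i-\bar\tau_i)^2/\tau_i+2\tau_i$ to get

$$
|P|\le\frac\varepsilon{12}\Big(C+(1+R)\sum_i\bar\gamma_i/\tau_i\Big)\le\varepsilon(C+D/3).
$$

Since $G$ is bounded, (24) gives $D\le C$. Thus $\tau_i$ is bounded away from zero whenever $\bar\gamma_i>0$. ∎

### Main Convergence Result

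**Theorem 1** (Convergence). *Let Assumptions 1 and 2 hold, and let $c_i\ge0$ be arbitrary for $i\in[N]^+$. Take any initial state with $\lambda^\circ,v^\circ\ge0$ and $c_i+\lambda_i^\circ>0$. Choose $\mathcal B_i$ and $R$ as above, and $\varepsilon^\circ>0$ as in (13). Then (12) has a unique solution on $[0,\infty)$, with the following properties.*

1) *For all $t\ge0$ and $i\in[N]$,*
$$
\mathrm{Res}(z(t))\le\frac C{1+t},\qquad \rho_i(z(t))\le\frac C{(1+t)^{1/3}}.
$$

2) *There is a finite $t_f$ such that $\mathcal F_i(x(t))<0$ for all $t\ge t_f$ and $i\in[N]^+$.*

3) *The state $(x,\lambda,u,v)$ is bounded, and all its cluster points are KKT points. There is $\bar z\in\mathcal K$ such that $(x(t),\lambda(t))\to(\bar x,\bar\lambda)$, and $(u_i(t),v_i(t))\to(\bar u_i,\bar v_i)$ whenever $c_i+\bar\lambda_i>0$.*

*In particular, if all $c_i>0$, the entire state converges to a single KKT point.*

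*Proof.* By Lemma 4, the solution exists and stays centered. Lemma 2 and (21) give part 1 and the first sentence of part 3.

By Lemma 2(a), constraint $i$ holds strictly whenever

$$
b_i\,\varepsilon\,\tau_i^{3/2}<\varepsilon^\circ. \tag{27}
$$

Since $\tau_i$ is bounded and $\varepsilon\to0$, part 2 follows.

Along the solution, (26) gives $\dot W\le-\varepsilon(W/C-\omega(\varepsilon))$ almost everywhere. Since $\int_0^\infty\varepsilon\,dt=\infty$ and $\omega(\varepsilon(t))\to0$, Grönwall's inequality yields $W(z(t))\to0$. Hence $x\to\bar x$ and $\gamma\to\bar\gamma$. For $\bar\gamma_i>0$, the last two terms of $W$ then give $(u_i,v_i)\to(\bar u_i,\bar v_i)$. ∎

**Corollary 1** (Inactive constraints). *In Theorem 1, suppose $c_i+\bar\lambda_i=0$. Then $(u_i(t),v_i(t))$ approaches the set of KKT pairs of $\max_{u_i\in\mathcal U_i}f_i(\bar x,u_i)$. It converges if that pair is unique.*

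*Proof.* Every cluster point has $x=\bar x$ and $\rho_i=0$. ∎

**Remark 3** (Certificates and decentralization). *Condition (27) certifies robust feasibility from the state alone, without solving an inner maximization. The proofs also remain valid if $\kappa(z)$ is replaced by a constant $\kappa_0>0$ no larger than its infimum over centered states. Then $\varepsilon(t)=\varepsilon^\circ/(1+\kappa_0\varepsilon^\circ t)$ is a common clock signal, and (12) needs the same communication as (7). The admissible values of $\kappa_0$ depend on the problem.*

## VI. Convergence in Discrete Time

A continuous-time rate can be inflated by using unbounded gains. The next lemma shows that (12) does not do so, even when weights vanish. We regard (10) as defining $Z$ also outside $\mathbb S$.

**Lemma 7** (Bounded gains). *Let $(z,\varepsilon,r)$ be centered. Consider the region where $x'$, each block $z_i'$, and $\log\varepsilon'$ are within distance one of $x$, $z_i$, and $\log\varepsilon$. Increments between any two points of this region satisfy*

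$$
\begin{aligned}
\|\Delta X\|&\le C\Big(\|\Delta x\|+\sum_i\gamma_i\|\Delta z_i\|+|\Delta\log\varepsilon|\Big),\\
\|\Delta Z_i\|&\le C\big(\|\Delta x\|+\|\Delta z_i\|+|\Delta\log\varepsilon|\big).
\end{aligned}
$$

*In particular, $\|\Delta Z\|_z\le C\|\Delta z\|_z$ when $\Delta\varepsilon=0$. Also, $|\Delta E|\le C\|\Delta z\|$.*

*Proof.* By Lemma 2(b), $x',u',v'$ are uniformly bounded on this convex region, and $\gamma_i'\le e\gamma_i\le C$. The quantities $\varepsilon'$, $\delta_i'$, $\varepsilon'(\tau_i')^{-3/2}$ and the positive powers of $\tau_i'$ are also uniformly bounded. Each is the exponential of a linear function of $(\xi_i',\log\varepsilon')$, so its derivatives are constant multiples of itself. The estimates follow from (10), (11) and Assumption 1. ∎

Start from $(z^\circ,\varepsilon^\circ,Z^\circ)$ and, with a step $\eta>0$, iterate

$$
\begin{aligned}
\varepsilon^+&=\varepsilon-\eta\kappa(z)\varepsilon^2,&\qquad \tilde Z&=Z(z+\eta r,\varepsilon^+),\\
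z^+&=\mathrm{proj}_{\mathbb S}(z+\eta\tilde Z),& r^+&=\frac{z^+-z}\eta+Z(z^+,\varepsilon^+)-\tilde Z.
\end{aligned}\tag{28}
$$

This extragradient pattern, which reuses the previous residual, follows [11], [12]. The projection involves only intervals, orthants and the sets $\mathcal B_i$.

**Theorem 2** (Last-iterate convergence). *Under the hypotheses of Theorem 1, there is $\eta_0>0$, depending on the problem and the initial choices, with the following property. For every $\eta\in(0,\eta_0]$, the iterates $z^{(k)}$ of (28) satisfy parts 1–3 of Theorem 1 with $t$ replaced by $\eta k$. In particular,*

$$
\mathrm{Res}(z^{(k)})\le\frac C{1+\eta k},
$$

*the decisions converge to a solution of (1), and all but finitely many are robustly feasible.*

The proof is in the Appendix.

## VII. Examples

The first three examples are explicit solutions of the earlier system (7). States that are not specified are identically zero. All three problems satisfy Assumptions 1 and 2, so Theorem 1 applies to them.

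### Example A: A Periodic Orbit with a Strictly Convex Cost

Let $N=1$, $c_1=1$, and

$$
f_0=\tfrac12x^2+u_0,\quad h_0=(u_0-1,\,-u_0-1),\quad f_1\equiv-1,\quad h_1=u_1^2-1.
$$

All three assumptions of [1] hold. Nevertheless,

$$
u_0(t)=1+\tfrac12\cos t,\qquad v_{01}(t)=1+\tfrac12\sin t
$$

solves (7). Thus the full-state conclusion of [1, Theorem 4] fails as stated. Its proof treats equality in both saddle inequalities as sufficient for optimality. Both equalities hold along this orbit, which contains no KKT point.

### Example B: A Cost That Is Not Strictly Convex

Let $N=0$, $f_0=xu_0$ and $h_0=u_0^2-1$, so that $\mathcal J(x)=|x|$. Then $x=\frac12\cos t$, $u_0=\frac12\sin t$ solves (7). Here the decision itself fails to converge.

### Example C: An Inactive Constraint

Let $N=1$, $c_1=0$, $f_0=\frac12x^2$, $f_1=-e^{-u_1}$ and $h_i=u_i^2-1$. Then $u_1=\log(1+t)$ solves (7) and is unbounded. Under (12), Corollary 1 gives $(u_1,v_1)\to(1,1/(2e))$.

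### Example D: The Order $1/k$ Is Optimal

We recall a classical chain construction; see [24] for more general lower bounds. Fix $j\ge1$ and put $n=j+1$. Define $(Ax)_1=x_1$ and $(Ax)_l=x_l-x_{l-1}$ for $2\le l\le n$. Take $N=0$ and

$$
f_0(x,u)=u^\top\big(Ax-n^{-1/2}\mathbf e_1\big),\qquad h_0(u)=\|u\|^2-1.
$$

Then $\mathcal J(x)=\|Ax-n^{-1/2}\mathbf e_1\|$, and $\mu=0$ is attained at a unit vector.

Consider a method that starts at the origin and keeps $x$ and $u$ in the span of the gradients already observed. Each evaluation activates at most one new coordinate. After $j$ evaluations, $x_n=0$. The entries of $Ax-n^{-1/2}\mathbf e_1$ then sum to $-n^{-1/2}$, so $\mathcal J(x)-\mu\ge1/(j+1)$.

Method (28) belongs to this class when started at the origin, with $\mathcal B_0$ the centered ball of radius two and $\varepsilon^\circ=50$. The constants in its rate proof depend only on norms, Slater margins and Lipschitz bounds, all uniform on this family. Hence no method in the class has a better order of convergence uniformly in the dimension.

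## VIII. Conclusions

Scaling the anchor by the inverse square root of each weight controls the non-monotonicity of the robust Lagrangian, including at inactive constraints. Under Assumptions 1 and 2, this yields an exact limit, finite-time robust feasibility, and last-iterate errors of order $1/t$ and $1/k$. We have not optimized the constants or tested the method numerically. We leave open the tracking of time-varying data and the pointwise convergence of nonunique worst cases for constraints of zero limiting weight.

## IX. Appendix

### A. Proof of Lemma 1

Let $x^\star$ be optimal. The upper-level Slater condition gives $\lambda^\star\ge0$ with $\lambda_i^\star\mathcal F_i(x^\star)=0$ and $\sum_i\gamma_i^\star\mathcal F_i(x)\ge\mu$ for all $x$.

Sion's theorem [25] allows the infimum and supremum of a continuous convex–concave function to be exchanged when one of its two convex domains is compact. It therefore gives $u_i^\star\in\mathcal U_i$ with

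$$
\sum_i\gamma_i^\star f_i(x,u_i^\star)\ge\mu\qquad\text{for all }x.
$$

At $x^\star$ this sum is at most $\mu$. Hence $x^\star$ minimizes it, and $u_i^\star$ maximizes $f_i(x^\star,\cdot)$ over $\mathcal U_i$ whenever $\gamma_i^\star>0$. For the other indices, replace $u_i^\star$ by any maximizer. Taking $v_i^\star=v_i(x^\star)$ gives a point of $\mathcal K$.

Now take any point of $\mathcal K$. Since $\rho_i=0$, the point $u_i^\star$ maximizes $\ell_i(x^\star,\cdot,v_i^\star)$, with value $f_i(x^\star,u_i^\star)=\mathcal F_i(x^\star)$. Thus $x^\star$ is feasible and

$$
\mathcal L(x^\star,\gamma,u,v^\star)\le\sum_i\gamma_i\mathcal F_i(x^\star)\le\mathcal J(x^\star).
$$

Stationarity, convexity and complementarity give

$$
\sum_i\gamma_i^\star f_i(x,u_i^\star)\ge\sum_i\gamma_i^\star f_i(x^\star,u_i^\star)=\mathcal J(x^\star).
$$

The left side is bounded above both by $\mathcal L(x,\gamma^\star,u^\star,v)$ and by $\mathcal J(x)+\sum_i\lambda_i^\star\mathcal F_i(x)$. The second bound shows that $\mathcal J(x^\star)=\mu$, and all claims follow. ∎

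### B. Proof of Lemma 5

Let

$$
\mathcal L_\varepsilon=\mathcal L+\varepsilon\mathcal R-\frac{\varepsilon^2}{\varepsilon^\circ}\sum_ib_i\gamma_i.
$$

Its partial derivatives at $z$ with respect to $x$, $\gamma_i$, $u_i$ and $v_i$ are $-X$, $\Gamma_i$, $\gamma_iU_i$ and $-\gamma_iV_i$.

Strong convexity in $(x,v)$ gives

$$
\begin{aligned}
\mathcal L_\varepsilon(z)-\mathcal L_\varepsilon(x',\gamma,u,v')\le{}&X^\top(x'-x)-\tfrac\varepsilon2\|x'-x\|^2\\
&+\sum_i\Big[\gamma_iV_i^\top(v_i'-v_i)-\tfrac{\varepsilon\tau_i}2\|v_i'-v_i\|^2\Big].
\end{aligned}
$$

Next use concavity of $\gamma_i^{1/4}$ and the identity $2(\tau_i'-\tau_i)=[\gamma_i'-\gamma_i-(\tau_i'-\tau_i)^2]/\tau_i$. They give

$$
\mathcal L_\varepsilon(x,\gamma',u,v)-\mathcal L_\varepsilon(z)\le\sum_i\Big[\Gamma_i(\gamma_i'-\gamma_i)-\varepsilon a_i\frac{(\tau_i'-\tau_i)^2}{\tau_i}\Big].
$$

With the weights fixed at $\gamma'$, the function is concave in $u_i$ with modulus $\varepsilon\tau_i'$. Therefore

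$$
\begin{aligned}
\mathcal L_\varepsilon(x,\gamma',u',v)-\mathcal L_\varepsilon(x,\gamma',u,v)\le\sum_i\Big[&\gamma_i'U_i^\top(u_i'-u_i)-\tfrac{\varepsilon\tau_i'}2\|u_i'-u_i\|^2\\
&+\varepsilon\frac{\tau_i'}{\tau_i}(\tau_i'-\tau_i)(u_i-u_i^\circ)^\top(u_i'-u_i)\Big].
\end{aligned}
$$

To bound the last term, put $\theta=|\tau_i'-\tau_i|$, $m=\min\{\tau_i,\tau_i'\}$ and $q=\|u_i'-u_i\|\le R$. Since $\tau_i'\le m+\theta$,

$$
\frac{\tau_i'}{\tau_i}\theta Rq\le\frac m{\tau_i}\theta Rq+\frac{R^2\theta^2}{\tau_i}\le\frac{\tau_i'}4q^2+\frac{2R^2\theta^2}{\tau_i}.
$$

Add the three inequalities, and use $a_i\ge3R^2$ and (15). The result is

$$
\mathcal L_\varepsilon(x,\gamma',u',v)-\mathcal L_\varepsilon(x',\gamma,u,v')\le-P-\varepsilon D(z,z').
$$

By (6), the left side is at least $\varepsilon G(z,z')-(\varepsilon^2/\varepsilon^\circ)\sum_ib_i\gamma_i'$. This proves (24). ∎

### C. Proof of Theorem 2

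We show by induction that every iterate is centered and satisfies $\|r\|_z\le\varepsilon/25$. This holds initially by (13). Assume it at the current step. Unmarked quantities refer to $(z,\varepsilon)$. In Steps 1–4, constants are independent of $k$ and $\eta$, and $\eta$ is small relative to them.

*Step 1: size of the step.* Put

$$
w=(z^+-z)/\eta,\qquad Z^+=Z(z^+,\varepsilon^+),\qquad \nu=Z-r,\qquad \nu^+=\tilde Z-w.
$$

Then $\nu\in\mathcal N_{\mathbb S}(z)$, $\nu^+\in\mathcal N_{\mathbb S}(z^+)$ and $r^+=Z^+-\nu^+$.

Lemma 2 gives $\varepsilon\le C\delta_i$, $\delta_i\le C$ and $\gamma_i\delta_i\le C\varepsilon$. Also, $\varepsilon^+>0$ and $|\log\varepsilon^+-\log\varepsilon|\le C\eta\varepsilon$. By Lemma 7,

$$
\|\tilde X-X\|\le C\eta\varepsilon,\qquad \|\tilde Z_i-Z_i\|\le C\eta\delta_i.
$$

Since $z=\mathrm{proj}_{\mathbb S}(z+\eta\nu)$, blockwise nonexpansiveness of the projection gives

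$$
\|w_x\|\le\big(\tfrac1{25}+C\eta\big)\varepsilon,\qquad \|w_i\|\le\big(\tfrac1{25}+C\eta\big)\delta_i. \tag{29}
$$

Let $g=r^+-w=Z^+-\tilde Z$. Lemma 7 gives $\|g\|_z\le C\eta\|w-r\|_z$. Expanding squares and using $\langle\nu^+-\nu,w\rangle_z\ge0$, we obtain

$$
\|r^+\|_z^2-\|r\|_z^2\le2\langle Z^+-Z,w\rangle_z+\|g\|_z^2-\|w-r\|_z^2. \tag{30}
$$

*Step 2: monotonicity along the step.* Consider

$$
z(s)=z+sw,\qquad \varepsilon(s)=\varepsilon-s\kappa\varepsilon^2,\qquad 0\le s\le\eta.
$$

On this segment, $\varepsilon(s)/\varepsilon$ and $\gamma_i(s)/\gamma_i$ differ from one by at most $C\eta$. Moreover,

$$
E(z(s))\le E+C\eta,\qquad \|\dot Z_i(s)\|\le C\delta_i,\qquad |\gamma_i(s)-\gamma_i|\le C\eta\gamma_i\|w_i\|.
$$

Hence $\langle\dot Z,w\rangle_z$ and $\langle\dot Z,w\rangle_{z(s)}$ differ by at most $C\eta\varepsilon Q_z(w)$.

The normal-cone relations at the two endpoints give $U_i^\top w_{u_i}\le r_{u_i}^\top w_{u_i}$ and $\tilde U_i^\top w_{u_i}\ge0$. Both $U_i$ and $\tilde U_i$ are within $C\eta\delta_i$ of $U_i(s)$. Therefore

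$$
-C\eta\delta_i\|w_i\|\le U_i(s)^\top w_{u_i}\le\big(\tfrac1{25}+C\eta\big)\delta_i\|w_i\|.
$$

The same bounds hold for $V_i(s)^\top w_{v_i}$. The last sum in (20) is thus at most $(\frac1{25}+C\eta)\varepsilon Q_z(w)$. Integrating (20) yields

$$
\langle Z^+-Z,w\rangle_z\le-\eta\big(\tfrac14-\tfrac1{25}-C\eta\big)\varepsilon Q_z(w)+\eta\big(10^{-4}+C\eta\big)\frac{\varepsilon^3}T. \tag{31}
$$

*Step 3: change of metric.* By (29), $\gamma_i^+-\gamma_i\le\eta(\frac1{25}+C\eta)\gamma_i\delta_i$. Since $\|r_i^+\|^2\le2\|w_i\|^2+2\|g_i\|^2$,

$$
\|r^+\|_{z^+}^2-\|r^+\|_z^2\le\eta\big(\tfrac2{25}+C\eta\big)\varepsilon Q_z(w)+C\eta\|g\|_z^2. \tag{32}
$$

*Step 4: induction and rate.* Combine (30)–(32), and note that $\frac12-\frac4{25}>\frac13$. For small $\eta$,

$$
\|r^+\|_{z^+}^2\le\|r\|_z^2-\tfrac12\|w-r\|_z^2-\frac{\eta\varepsilon}{3T}\|w\|_z^2+3\cdot10^{-4}\,\frac{\eta\varepsilon^3}T.
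$$

Use $\|w\|_z^2\ge\frac34\|r\|_z^2-3\|w-r\|_z^2$ and $\eta\varepsilon\le\frac14$ to get

$$
\|r^+\|_{z^+}^2\le\Big(1-\frac{\eta\varepsilon}{4T}\Big)\|r\|_z^2-\tfrac14\|w-r\|_z^2+3\cdot10^{-4}\,\frac{\eta\varepsilon^3}T. \tag{33}
$$

By the induction hypothesis, the right side is at most

$$
\frac{\varepsilon^2}{625}-10^{-4}\,\frac{\eta\varepsilon^3}T\le\frac1{625}\Big(\varepsilon^2-\frac{\eta\varepsilon^3}{50T}\Big)\le\frac{(\varepsilon^+)^2}{625}.
$$

This completes the induction.

Since $\eta\kappa\le1/\varepsilon^+-1/\varepsilon\le2\eta\kappa$, the parameter $\varepsilon^{(k)}$ lies between two positive multiples of $1/(1+\eta k)$. Lemma 2 gives the rates, eventual feasibility, boundedness and the assertion about cluster points.

*Step 5: convergence.* Fix $\eta$, and let $s_k$ be the value of $\|w-r\|_z$ at step $k$. Summing (33) gives $\sum_{j\ge k}s_j^2=O(k^{-2})$. By Cauchy–Schwarz, $\sum_{k\le j<2k}s_j=O(k^{-1/2})$. Summing over dyadic blocks shows that $\sum_ks_k<\infty$.

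By Lemma 2(b) and $\bar\gamma_i\le C\gamma_i$, we have $|\nabla W(z)^\top d|\le C\|d\|_z$ for all $d$. For the same reasons, the second derivative of $s\mapsto W(z+sw)$ on $[0,\eta]$ is at most $C\|w\|_z^2\le C\varepsilon^2$. Taylor's formula and (26) give

$$
W(z^+)\le(1-\eta\varepsilon/C)W(z)+\eta\varepsilon\,\omega(\varepsilon)+C(s_k+\varepsilon^2).
$$

The last term is summable, $\sum_k\varepsilon^{(k)}=\infty$, and $\omega(\varepsilon^{(k)})\to0$. Iterating this inequality gives $W(z^{(k)})\to0$. The remaining assertions follow as in Theorem 1. ∎
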